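# Between $\mathcal{EL}_\bot$ and $\mathcal{ALC}$, Eviction-Compatibility Is $\Pi^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eviction removes a set of pointed interpretations from a description logic concept with minimal change. Ozaki and Ribeiro showed that this is always possible for $\mathcal{EL}_\bot$ concepts, but not for $\mathcal{ALC}$ concepts. We ask how far the positive result extends when $\mathcal{ALC}$-definable constructors are added to $\mathcal{EL}_\bot$. It extends to every finite set of *anchored* constructors, which force each argument to hold at some proper descendant. No effective criterion covers all cases, however: over every signature with a role name, deciding whether finitely many constructors yield an eviction-compatible language is $\Pi^1_1$-complete. The lower bound holds for three unary constructors that mention one role name and no concept names, distribute over conjunction, and force their argument to hold at the current element or a descendant. It persists if only (possibly infinite) sets of finite trees may be evicted.

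## 1 Introduction

An agent who learns something new should change its beliefs no more than necessary (Alchourrón et al., 1985). Guimarães et al. (2023) study this principle for finite bases, with the new information given as a set of models. *Eviction* removes these models and *reception* adds them. A logic is *compatible* with an operation if a closest finite base always exists.

For description logic (DL) concepts, Ozaki and Ribeiro (2026) prove that $\mathcal{EL}_\bot$ is eviction-compatible and that $\mathcal{ALC}$ is not. Many languages lie in between, since a modeller may use $\mathcal{EL}_\bot$ together with a few fixed patterns from $\mathcal{ALC}$. Similar patterns can behave very differently.

**Example 1.** Noor describes firms by their suppliers. She uses $\mathcal{EL}_\bot$ and the pattern $\forall\mathsf{sup}.X$. Starting from $\top$, she wants to discard every firm with supply chains of unbounded length. Each of the concepts
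$$\forall\mathsf{sup}.\bot\ \sqsubset\ \forall\mathsf{sup}.\forall\mathsf{sup}.\bot\ \sqsubset\ \cdots$$
does this. By compactness, every concept that does it entails one of them. So whichever concept she picks discards more than necessary.

**Example 2.** Noor replaces her pattern by two others: the constant $\forall\mathsf{sup}.\bot$ and the pattern $\exists\mathsf{sup}.X\sqcap\forall\mathsf{sup}.X$. She can say that all supply chains have length exactly $n$, but these concepts are pairwise incomparable. By Theorem 7 below, she can now evict any set of models from any concept with minimal change.

One would like a test that separates the two situations for any given patterns. We show that there is none. After preliminaries (Sec. 2) and a reformulation of compatibility (Sec. 3), we prove two results:

- the positive results on eviction and reception for $\mathcal{EL}_\bot$ extend to all finite sets of anchored constructors (Sec. 4); and
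- for arbitrary finite sets of constructors, eviction-compatibility is $\Pi^1_1$-complete over every signature with a role name, and it is already hard under a slight weakening of anchoring (Sec. 5).

Hence no condition expressible in first-order arithmetic describes exactly the languages to which the theorem for $\mathcal{EL}_\bot$ extends. This is so although entailment is decidable in all these languages.

**Related Work.** The closest work is by Ozaki and Ribeiro (2026), who settle the two endpoints (their Thms. 11–16). Our positive result adapts their argument that a satisfiable $\mathcal{EL}_\bot$ concept has finitely many generalisations. Guimarães et al. (2023, Thm. 16) characterise compatibility order-theoretically, and Proposition 5 is a variant for compact logics. Neither paper considers the complexity of recognising compatible languages.

For conjunctive queries, ten Cate et al. (2023, 2025) study whether a most general fitting query or a closest specialisation exists. There the language is fixed and the examples are the input, whereas our input is the language. Fragments given by standard DL constructors are studied by ten Cate et al. (2024) with respect to characterisation by examples. Fragments given by arbitrary definable connectives go back to Kuznetsov and Raţă. Bezhanishvili et al. (2026) survey that tradition, including undecidability results about expressive power.

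Our source of hardness is a recurrent version of Post's correspondence problem, suggested by Harel (1986) and worked out by Finkel (2011). The main work is to encode it so that no unintended combination of the constructors, with each other or with those of $\mathcal{EL}_\bot$, destroys compatibility.

## 2 Preliminaries

**DL Concepts.** We fix a signature of concept names $\mathsf{N_C}$ and role names $\mathsf{N_R}$, each finite or countably infinite, with some $r\in\mathsf{N_R}$. The set $\mathsf{N_C}$ may be empty. $\mathcal{EL}_\bot$ concepts are built from $\top$, $\bot$ and concept names using $\sqcap$ and $\exists s$ for $s\in\mathsf{N_R}$. $\mathcal{ALC}$ adds negation, and hence $\sqcup$ and $\forall s$.

**Semantics.** Models are pointed interpretations, and $\mathsf{mod}(C)$ consists of those that satisfy $C$. We write $\sqsubseteq$, $\sqsubset$ and $\equiv$ for entailment, strict entailment and equivalence. A *finite tree* is a tree-shaped interpretation, pointed at its root, with finitely many elements and finitely many non-empty names. We use the following standard facts about $\mathcal{ALC}$ (Blackburn et al., 2001).

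- It is compact, and entailment is decidable.
- Every satisfiable concept holds in a finite tree.
- In a tree, the truth of a concept of role depth $k$ at a node depends only on the names in the concept and on the nodes at most $k$ steps below.
- Over finitely many names there are finitely many concepts of role depth at most $k$, up to equivalence.

**Definition 3.** A *constructor* is an $\mathcal{ALC}$ concept $F(X_1,\dots,X_k)$, $k\ge0$, in which the variables $X_i$ may occur like concept names. For a set $\mathcal F$ of constructors, $\mathcal{EL}_\bot[\mathcal F]$ extends the grammar of $\mathcal{EL}_\bot$ by $F(C_1,\dots,C_k)$ for $F\in\mathcal F$. Its terms denote $\mathcal{ALC}$ concepts by substitution.

These languages are closed under conjunction, so we identify finite bases with concepts. The definitions of Ozaki and Ribeiro (2026) then read as follows.

**Definition 4.** Let $\mathcal L=\mathcal{EL}_\bot[\mathcal F]$ and let $\mathcal C$ be a class of sets of models. $\mathcal L$ is *eviction-compatible in* $\mathcal C$ if, for all $B\in\mathcal L$ and $\mathbb M\in\mathcal C$, there is a $\sqsubseteq$-maximal $D\in\mathcal L$ with $\mathsf{mod}(D)\subseteq\mathsf{mod}(B)\setminus\mathbb M$. It is *reception-compatible in* $\mathcal C$ if there is always a $\sqsubseteq$-minimal $D\in\mathcal L$ with $\mathsf{mod}(B)\cup\mathbb M\subseteq\mathsf{mod}(D)$. If $\mathcal C$ is not mentioned, it is the class of all sets of models.

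$\Pi^1_1$ is the class of problems definable by one universal quantifier over sets of natural numbers, followed by an arithmetical condition. $\Sigma^1_1$ consists of their complements. Hardness refers to computable many-one reductions. Omitted proofs are in the appendix.

## 3 Eviction and Ascending Chains

An *ascending chain* in a pre-order is an infinite strictly increasing sequence. Example 1 contains one, and such chains are the only obstacle to eviction.

**Proposition 5.** $\mathcal{EL}_\bot[\mathcal F]$ is eviction-compatible iff it has no ascending chain under $\sqsubseteq$.

## 4 Eviction and Reception: Anchored Constructors

**Definition 6.** A constructor $F(X_1,\dots,X_k)$ is *anchored* if, under every interpretation of the names and variables, each element satisfying $F$ reaches an element of each $X_i$ by a non-empty path of role edges. It is *weakly anchored* if this holds with empty paths allowed.

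Both patterns in Example 2 are anchored, the constant vacuously so. Table 1 shows where this notion places our results.

| Constructors added to $\mathcal{EL}_\bot$ | Eviction | Reception of sets of finite trees |
|---|---|---|
| none | yes | yes |
| finitely many, anchored | yes (Thm. 7) | yes (Thm. 7) |
| three, unary, weakly anchored | $\Pi^1_1$-hard to decide (Thm. 9) | not studied |
| finitely many, arbitrary | $\Pi^1_1$-complete to decide (Thm. 9) | not studied |
| negation, giving $\mathcal{ALC}$ | no | no |

*Table 1: Compatibility between $\mathcal{EL}_\bot$ and $\mathcal{ALC}$. The first and last rows are due to Ozaki and Ribeiro (2026).*

**Theorem 7.** Let $\mathcal F$ be a set of anchored constructors of bounded role depth that together mention finitely many names. Then $\mathcal{EL}_\bot[\mathcal F]$ is eviction-compatible. It is also reception-compatible in the class of (possibly infinite) sets of finite trees.

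The conditions on depth and names hold whenever $\mathcal F$ is finite. They also cover some infinite sets.

**Example 8.** Over a finite signature, take the constants $\neg A$ for $A\in\mathsf{N_C}$ and the cover modalities (Janin and Walukiewicz, 1995; Moss, 1999)
$$\exists s.X_1\sqcap\dots\sqcap\exists s.X_k\sqcap\forall s.(X_1\sqcup\dots\sqcup X_k)\qquad(s\in\mathsf{N_R},\ k\ge0).$$
The resulting language contains the concepts that Ozaki and Ribeiro use to define finite trees up to bisimulation. Unlike $\mathcal{ALC}$, it has both properties in Theorem 7.

## 5 Eviction: Arbitrary Constructors

**Theorem 9.** Over every signature with a role name $r$, both of the following problems are $\Pi^1_1$-complete. The input is a finite set $\mathcal F$ of constructors.

1. Is $\mathcal{EL}_\bot[\mathcal F]$ eviction-compatible?
2. Is it eviction-compatible in the class of (possibly infinite) sets of finite trees?

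Both are already hard when $\mathcal F$ consists of three unary, weakly anchored constructors that mention no name except $r$ and satisfy $F(X\sqcap Y)\equiv F(X)\sqcap F(Y)$.

The three constructors will be called $F_0$, $F_1$ and $F_\bullet$. A string of $F_0$ and $F_1$ acts as a program that checks the labels along a path. The constructor $F_\bullet$ starts two copies of the program on the same path, one for each side of a correspondence problem. We first describe this on words, and then in interpretations.

### 5.1 Sets of Words

A *correspondence system* $\mathcal P$ consists of a finite alphabet $\Gamma$, a letter $\star\in\Gamma$, a word $w_0\in\Gamma^*$, and pairs $(g_1,h_1),\dots,(g_m,h_m)$ of non-empty words. We require that $m\ge2$ and that $g_1$ and $g_2$ begin with different letters. For a sequence $\alpha=j_1j_2\cdots$ of indices, let $g(\alpha)=g_{j_1}g_{j_2}\cdots$, and likewise for $h$. A *solution* is an infinite $\alpha$ such that $g(\alpha)=w_0h(\alpha)$ and this word contains $\star$ infinitely often.

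**Lemma 10** (after Harel, 1986; Finkel, 2011)**.** Deciding whether a correspondence system has a solution is $\Sigma^1_1$-hard.

Fix $\mathcal P$. Take fresh *markers* $Q=\{G_1,\dots,G_m,H_1,\dots,H_m,R\}$ and a fresh letter $\bullet$, and put $\Omega=\Gamma\cup Q\cup\{\bullet\}$. Let $\Omega^\infty$ be the set of finite and infinite words over $\Omega$. We encode words over $\Gamma$ by the injective morphism
$$\eta(c)={\bullet}\,G_1\cdots G_m\,H_1\cdots H_m\,c\qquad(c\in\Gamma).$$

For $q\in Q$ and $b\in\{0,1\}$, define a word $q\cdot b$ as follows.

- $R\cdot b=RR$.
- For $j<m$, $G_j\cdot0=G_jG_{j+1}$ and $H_j\cdot0=H_jH_{j+1}$.
- If $b=1$ or $j=m$, then $G_j\cdot b$ is the suffix of $\eta(g_j){\bullet}G_1$ starting at the first $G_j$, and $H_j\cdot b$ is the suffix of $\eta(h_j){\bullet}G_1\cdots G_mH_1$ starting at the first $H_j$.

Write $q\cdot b=o(q,b)\,\delta(q,b)$, where $\delta(q,b)\in Q$ is the last letter. Extend the notation to bit strings by
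$$q\cdot\varepsilon=q,\qquad q\cdot bu=o(q,b)\,(\delta(q,b)\cdot u).$$
Finally, put
$$p={\bullet},\qquad p'=\eta(w_0){\bullet}G_1\cdots G_m,\qquad x_u=p\,(G_1\cdot u),\qquad y_u=p'\,(H_1\cdot u).$$

The definitions give the following properties.

- **(W1)** The words $q\cdot u$ and $o(q,b)$ begin with $q$. None of $o(q,b)$, $p$, $p'$ ends in $\star$. Moreover, $R\cdot u=R^{|u|+1}$.
- **(W2)** If $u$ is a proper prefix of $u'$, then $x_u$ and $y_u$ are proper prefixes of $x_{u'}$ and $y_{u'}$, respectively.
- **(W3)** Call $0^{j-1}1$ a *block* for the index $j\le m$, and $0^m$ a second block for $m$. Every infinite bit sequence splits uniquely into blocks. If $u$ consists of blocks for a finite index sequence $\alpha$, then
$$x_u=\eta(g(\alpha)){\bullet}G_1,\qquad y_u=\eta(w_0h(\alpha)){\bullet}G_1\cdots G_mH_1 .$$

For a word $v$, let $\mathsf{Pre}(v)$ be the set of its finite prefixes that end in $\star$. For $v\in\Omega^+$, let
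$$\mathsf{Cmp}(v)=\mathsf{Pre}(v)\cup v\,\Omega^\infty .$$
These are the words that follow $v$ either to its end or until they stop at a $\star$. Two words are *comparable* if one is a prefix of the other.

- **(W4)** If $v$ is a prefix of $v'$, then $\mathsf{Cmp}(v')\subseteq\mathsf{Cmp}(v)$. If $v$ and $v'$ are incomparable, then $\mathsf{Cmp}(v)\cap\mathsf{Cmp}(v')=\mathsf{Pre}(v)\cap\mathsf{Pre}(v')$.

The sets that our constructors will define are
$$T_u=\bigcup_{q\in Q}\mathsf{Cmp}(q\cdot u)\quad(u\in\{0,1\}^+),\qquad S_u=\mathsf{Cmp}(x_u)\cap\mathsf{Cmp}(y_u)\quad(u\in\{0,1\}^*).$$
Let $\mathcal W$ be the family of their finite intersections, and $\mathcal W_0$ the family of finite intersections of sets $T_u$ alone. Both include the empty intersection $\Omega^\infty$ and are ordered by inclusion. The marker $R$ records the length of $u$ in $T_u$, which keeps $\mathcal W_0$ free of ascending chains.

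**Lemma 11.**

1. $\mathcal W_0$ has no ascending chain.
2. If $\mathcal W$ has an ascending chain, then $\mathcal P$ has a solution.
3. Let $\alpha$ be a solution and $\zeta=\eta(g(\alpha))$. There are sets $W_n\subseteq\mathsf{Pre}(\zeta)$, $n\in\mathbb N$, each an intersection of two sets $S_u$, such that every word of $\mathsf{Pre}(\zeta)$ lies in all but finitely many $W_n$.

### 5.2 Words in Interpretations

Write $\Diamond$ for $\exists r$ and $\Box$ for $\forall r$. From now on, *successor* means $r$-successor. The *height* of an element is the supremum of the lengths of the $r$-paths starting at it. Height $k$ is expressed by $\mathsf{Ht}_k=\Diamond^k\top\sqcap\Box^{k+1}\bot$. A *leaf* is an element of height $0$; it may have outgoing edges for other roles.

Fix a bijection $\nu:\Omega\to\{2,\dots,N\}$. An element has *colour* $\ell\in\Omega$ if it satisfies
$$P_\ell=\Diamond\mathsf{Ht}_0\sqcap\Diamond\Diamond\mathsf{Ht}_0\sqcap\Diamond^{N+1}\top\sqcap\Diamond\mathsf{Ht}_{\nu(\ell)}\sqcap\mathop{\Large\sqcap}_{1\le k<\nu(\ell)}\neg\Diamond\mathsf{Ht}_k .$$
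Let $P$ be the disjunction of these concepts. An element has at most one colour. Leaves have none, and neither do elements with a successor of height $1$.

For a further symbol $\lambda$, put $P_\lambda=\mathsf{Ht}_0$. An *address* is a word in $\Omega^*\cup\Omega^+\lambda$. Define
$$[\varepsilon]C=C,\qquad[\ell w]C=\Box(\neg P_\ell\sqcup[w]C)\qquad(\ell\in\Omega\cup\{\lambda\}).$$
In a tree with root $d_0$, a node $d_n$ *has address* $\ell_1\cdots\ell_n$ if $d_0,\dots,d_n$ is an $r$-path and $d_i$ satisfies $P_{\ell_i}$ for $1\le i\le n$. A node has at most one address, and $[w]C$ says that all nodes with address $w$ satisfy $C$.

A *trace* of an element $d_0$ is the sequence of colours of $d_1,d_2,\dots$ on an $r$-path $d_0,d_1,d_2,\dots$ that is maximal subject to $d_1,d_2,\dots$ being coloured. The colour of $d_0$ plays no role. If $d_0$ has no coloured successor, its only trace is $\varepsilon$. The traces of a tree are those of its root.

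Every $z=\ell_1\ell_2\cdots\in\Omega^\infty$ is the only trace of a tree $t_z$, which is finite if $z$ is. To build it, take an $r$-path $d_0,d_1,\dots$ with one edge per letter, and give each $d_i$ a leaf successor. Give each $d_i$ with $i\ge1$ two more successors:

- the first node of a path of length $\nu(\ell_i)$; and
- a node whose successors are a leaf and the first node of a path of length $N+1$.

Then $d_i$ has colour $\ell_i$ for $i\ge1$, and no auxiliary node is coloured.

For $W\in\mathcal W$ we can compute an $n$ such that, for words of length at least $n$, membership in $W$ depends only on the first $n$ letters. So the concept
$$\mathsf{Only}(W)=\mathop{\Large\sqcap}_{w\in\Omega^n\setminus W}[w]\bot\ \sqcap\mathop{\Large\sqcap}_{w\in\Omega^{<n}\setminus W}[w]\Diamond P$$
says that all traces lie in $W$. Clearly $\mathsf{Only}(W)\sqcap\mathsf{Only}(W')\equiv\mathsf{Only}(W\cap W')$. The trees $t_z$ show that
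$$\Diamond\top\sqcap\mathsf{Only}(W)\sqsubseteq\mathsf{Only}(W')\quad\text{iff}\quad W\subseteq W'.\tag{1}$$

### 5.3 The Constructors

Let $\mathsf{Probe}(X)$ be the conjunction of all $[\ell\lambda]X$ with $\ell\in\Omega$. For $b\in\{0,1\}$, define
$$F_b(X)=(\Box\bot\sqcup\mathsf{Only}(T_b))\sqcap(\Diamond\top\sqcup X)\sqcap\mathsf{Probe}(X)\sqcap\mathop{\Large\sqcap}_{q\in Q}[o(q,b)]X,$$
$$F_\bullet(X)=\mathsf{Only}(S_\varepsilon)\sqcap\mathsf{Probe}(X)\sqcap[p]X\sqcap[p']X .$$
These constructors are computable from $\mathcal P$, mention only $r$, and distribute over $\sqcap$. Write $F_\varepsilon(X)=X$ and $F_{bu}(X)=F_b(F_u(X))$.

The probe acts as a type check. It makes a constructor unsatisfiable when its argument is $\bot$, $\exists r.D$ or $F_\bullet(D)$.

**Lemma 12.**

1. At a leaf, $F_b(X)$ is equivalent to $X$ and $F_\bullet(X)$ is false. At a non-leaf, each of the three constructors requires a coloured successor, and requires $X$ at some leaf two steps below. So $F_0$ and $F_1$ are weakly anchored, $F_\bullet$ is anchored, and each is unsatisfiable on an argument that is false at all leaves.
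2. For each $u\neq\varepsilon$ there is a finite set $A$ of addresses such that, at non-leaves, $F_u(X)$ is equivalent to $\mathsf{Only}(T_u)\sqcap\mathop{\Large\sqcap}_{w\in A}[w]X$.
3. For each $u$ there is a finite set $A$ of addresses with $F_\bullet(F_u(X))\equiv\mathsf{Only}(S_u)\sqcap\mathop{\Large\sqcap}_{w\in A}[w]X$. In particular, $F_\bullet(F_u(\top))\equiv\mathsf{Only}(S_u)$.

The language also contains arbitrary nestings of these constructors with concept names, conjunctions and existential restrictions. The next lemma is the central step. It says that such terms cannot produce an ascending chain unless the sets of words already do.

**Lemma 13.** Let $(\mathcal F,\mathcal V)$ be $(\{F_0,F_1\},\mathcal W_0)$ or $(\{F_0,F_1,F_\bullet\},\mathcal W)$. If $\mathcal V$ has no ascending chain, then neither has $\mathcal{EL}_\bot[\mathcal F]$.

In the other direction, a solution obstructs even the eviction of finite trees.

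**Lemma 14.** If $\mathcal P$ has a solution, then $\mathcal{EL}_\bot[F_0,F_1,F_\bullet]$ is not eviction-compatible in the class of sets of finite trees.

*Proof of Theorem 9.* If $\mathcal P$ has no solution, then $\mathcal{EL}_\bot[F_0,F_1,F_\bullet]$ is eviction-compatible by Lemma 11(2), Lemma 13 and Proposition 5. Both questions then have the answer yes. If $\mathcal P$ has a solution, both have the answer no by Lemma 14. Hardness now follows from Lemma 10.

For membership, Proposition 5 turns the first question into the statement that no sequence of terms is strictly increasing. The second question quantifies universally over a set of codes of finite trees. The rest of Definition 4 quantifies only over terms and finite trees. Entailment and satisfaction in a finite tree are decidable, so both problems are in $\Pi^1_1$. ∎

The construction also shows that compatibility cannot be checked one group of constructors at a time.

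**Corollary 15.** Over every signature with a role name, there are finite sets $\mathcal F$ and $\mathcal F'$ such that $\mathcal{EL}_\bot[\mathcal F]$ and $\mathcal{EL}_\bot[\mathcal F']$ are eviction-compatible but $\mathcal{EL}_\bot[\mathcal F\cup\mathcal F']$ is not. Deciding compatibility of the combined language remains $\Pi^1_1$-hard under the promise that both parts are compatible.

## 6 Conclusion

The eviction-compatibility of $\mathcal{EL}_\bot$ survives the addition of finitely many anchored constructors. Over a finite signature, it even extends to a language that defines every finite tree up to bisimulation. Once an argument may be witnessed at the current element, compatibility becomes $\Pi^1_1$-hard, so every decidable sufficient condition misses some compatible languages.

The constructors in the reduction are artificial, and their role depth grows with the instance. We leave open whether the problem becomes decidable for a single constructor, or for constructors of role depth one. We have also not determined the complexity for finite sets of finite trees, or that of reception-compatibility.

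## A Proofs for Sections 3 and 4

**Proof of Proposition 5.** The candidates $D$ for an eviction always include $\bot$. If there is no ascending chain, one of them is maximal.

Conversely, let $C_0\sqsubset C_1\sqsubset\cdots$. Take $B=\top$, and let $\mathbb M$ consist of the models that satisfy no $C_i$. If $D$ has no model in $\mathbb M$, then $\{D,\neg C_0,\neg C_1,\dots\}$ is unsatisfiable. By compactness, $D\sqsubseteq C_i$ for some $i$. Then $C_{i+1}$ is a strictly more general candidate. ∎

**Proof of Theorem 7.** Let $k\ge1$ bound the role depths in $\mathcal F$, and let $t$ be a finite tree. Let $\Sigma$ be the finite set of names that occur in $\mathcal F$ or are non-empty in $t$.

Suppose a term $C$ holds at a node of $t$ whose subtree has depth $n$. We claim that $C$ denotes a concept over $\Sigma$ of role depth at most $k(n+1)$. The proof is by induction on $C$, and the cases of $\top$, $\bot$, names and conjunctions are immediate. If $C$ is $\exists s.D_1$ or $F(D_1,\dots,D_j)$, then each $D_i$ holds at a proper descendant, and $s\in\Sigma$ in the first case. So each $D_i$ is over $\Sigma$ and has role depth at most $kn$, which gives the claim.

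Hence $t$ satisfies only finitely many concepts of the language, up to equivalence. In an ascending chain, a finite tree satisfying the second member would satisfy all later ones. So there is no such chain, and Proposition 5 applies.

For reception, let $\mathbb M$ be a set of finite trees. If $\mathsf{mod}(B)\cup\mathbb M$ is empty, take $\bot$. Otherwise it contains a finite tree. The concepts true throughout it are then finitely many up to equivalence, and their conjunction is the least one. ∎

## B Proofs for Section 5

**Proof of Lemma 10.** The following problem is $\Sigma^1_1$-complete (Harel, 1986; see Finkel, 2011, Thm. 2.10): given a nondeterministic Turing machine, does it have an infinite computation from the blank tape that enters the initial state $q_0$ infinitely often? As usual, the tape is one-way infinite. We use the standard encoding of computations.

Let $\mathtt b$ be the blank, $w_0=q_0\mathtt b\#$ and $\star=q_0$. The pairs are $(\#,\mathtt b\#)$, then $(a,a)$ for every tape symbol $a$, and then the following for each transition from $(q,a)$ to $(q',a')$:

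- $(qa,\,a'q')$ if the head moves right;
- $(qa,\,q'a')$ if it stays;
- $(cqa,\,q'ca')$, for every tape symbol $c$, if it moves left.

Write a configuration $\kappa$ with the state in front of the scanned symbol. The index sequences $\alpha$ with $g(\alpha)=\kappa\#$ correspond to the transitions applicable in $\kappa$. For each of them $h(\alpha)=\kappa'\#$, where $\kappa'$ is the resulting configuration padded with one blank.

The letter $\#$ occurs in no $g_j$ except $g_1=\#$. By induction, the infinite words $g(\alpha)$ that equal $w_0h(\alpha)$ are therefore exactly the words $\kappa_0\#\kappa_1\#\cdots$ describing infinite computations from the blank tape. ∎

**Proof of Lemma 11.** (1) By (W1), $R^n\in T_u$ iff $|u|<n$. So every $W\in\mathcal W_0$ contains some $R^n$. Its supersets in $\mathcal W_0$ are intersections of sets $T_u$ with $|u|<n$, and there are finitely many of these.

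(2) Let $W_0\subsetneq W_1\subsetneq\cdots$ be a chain in $\mathcal W$. By (1), after dropping finitely many members, none is empty or in $\mathcal W_0$. Words in $T_u$ begin with a marker and words in $S_{u'}$ begin with $\bullet$, so these sets are disjoint. Hence
$$W_i=\bigcap_{u\in U_i}S_u=\bigcap_{v\in V_i}\mathsf{Cmp}(v),$$
where $U_i$ is finite and non-empty and $V_i=\{x_u,y_u\mid u\in U_i\}$. By (W4) there are two cases. If the words in $V_i$ are pairwise comparable, then $W_i=\mathsf{Cmp}(v)$ for the longest $v\in V_i$. Otherwise $W_i\subseteq\mathsf{Pre}(v)$ for some $v\in V_i$, and $W_i$ is finite.

Suppose some $W_i$ equals $\mathsf{Cmp}(v)$. Every later member is infinite, so it has the form $\mathsf{Cmp}(v')$. Every infinite word extending $v$ then extends $v'$, so $v'$ is a prefix of $v$. This leaves finitely many possibilities, a contradiction.

So for each $i$ we can choose $u_i\in U_i$ with $W_i\subseteq\mathsf{Pre}(x_{u_i})$ or $W_i\subseteq\mathsf{Pre}(y_{u_i})$. The union of the $W_i$ is an infinite set of pairwise comparable finite words ending in $\star$. They are prefixes of one infinite word $\zeta$, which contains $\star$ infinitely often. Let $z_i$ be the longest word in $W_i$. Then $|z_i|\to\infty$, and hence $|u_i|\to\infty$.

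By König's lemma, there is an infinite bit sequence $\beta$ each of whose finite prefixes is a prefix of infinitely many $u_i$. Let $u$ be a finite prefix of $\beta$. Choose $i$ such that $u_i$ extends $u$ and $|z_i|\ge|x_u|,|y_u|$. By (W2) and (W4), $z_i\in S_{u_i}\subseteq S_u$. Hence $x_u$ and $y_u$ are prefixes of $z_i$, and so of $\zeta$.

Let $\alpha$ be the index sequence given by the blocks of $\beta$. By (W3), $\eta(g(\alpha))=\zeta=\eta(w_0h(\alpha))$. So $\alpha$ is a solution.

(3) Let $\alpha_n$ consist of the first $n$ indices of $\alpha$, and let $u_n$ be a string of blocks for it. Put $W_n=S_{u_n1}\cap S_{u_n01}$. Since $g_1$ and $g_2$ begin with different letters, (W3) shows that $x_{u_n1}$ and $x_{u_n01}$ are incomparable. Their longest common prefix is $\eta(g(\alpha_n)){\bullet}G_1\cdots G_mH_1\cdots H_m$. By (W4),
$$W_n\subseteq\mathsf{Pre}(\eta(g(\alpha_n)))\subseteq\mathsf{Pre}(\zeta).$$
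Any $z\in\mathsf{Pre}(\zeta)$ is a prefix of both $x_{u_n}$ and $y_{u_n}$ for all large $n$. By (W2), it then lies in $W_n$. ∎

**Proof of Lemma 12.** (1) At a leaf, every $[w]X$ with $w\ne\varepsilon$ is true. Neither $T_b$ nor $S_\varepsilon$ contains $\varepsilon$, so $\mathsf{Only}(T_b)$ and $\mathsf{Only}(S_\varepsilon)$ each require a coloured successor. That successor has a leaf successor, at which $\mathsf{Probe}(X)$ requires $X$. All assertions follow.

(2) For $w\in\Omega^+$, the concept $[w]\mathsf{Only}(T_u)$ says that every trace of the form $wz'$ has $z'\in T_u$. If $w$ does not end in $\star$ and $q\in Q$, then
$$\{z\in\mathsf{Cmp}(wq)\mid z=wz'\text{ implies }z'\in T_u\}=\mathsf{Cmp}(w\,(q\cdot u)).\tag{2}$$
Indeed, $\mathsf{Cmp}(wq)=\mathsf{Pre}(w)\cup wq\,\Omega^\infty$. The words in $\mathsf{Pre}(w)$ are shorter than $w$, so they meet the condition vacuously. By (W1), the words of $T_u$ that begin with $q$ are exactly those in $\mathsf{Cmp}(q\cdot u)$. So both sides equal $\mathsf{Pre}(w)\cup w\,\mathsf{Cmp}(q\cdot u)$.

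We now use induction on $|u|$. The case $|u|=1$ holds by definition. Consider $F_b(F_u(X))$ at a non-leaf, where $u\neq\varepsilon$ has address set $A$. By item (1), $\mathsf{Probe}(F_u(X))\equiv\mathsf{Probe}(X)$. Coloured elements are not leaves, so
$$[o(q,b)]F_u(X)\equiv[o(q,b)]\mathsf{Only}(T_u)\sqcap\mathop{\Large\sqcap}_{w\in A}[o(q,b)\,w]X .$$
A word in $\mathsf{Cmp}(q\cdot b)$ cannot extend $o(q',b)$ for $q'\ne q$. Applying equation (2) to $o(q,b)$ and $\delta(q,b)$ for each $q$ therefore gives
$$\mathsf{Only}(T_b)\sqcap\mathop{\Large\sqcap}_{q\in Q}[o(q,b)]\mathsf{Only}(T_u)\equiv\mathsf{Only}(T_{bu}).$$
All remaining conjuncts have the form $[w]X$ for an address $w$.

(3) For $u=\varepsilon$ this holds by definition. Otherwise argue as above, applying equation (2) to $p,G_1$ and to $p',H_1$, and intersecting the results. ∎

The proof of Lemma 13 needs two auxiliary lemmas. The first lets us satisfy existential restrictions without creating traces.

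**Lemma 16.** For every finite tree there is a finite tree with an uncoloured root that satisfies the same concepts of $\mathcal{EL}_\bot[F_0,F_1,F_\bullet]$.

*Proof.* Suppose the root $d$ is coloured. Add fresh nodes $d',d''$, belonging to no concept name, with $r$-edges from $d$ to $d'$ and from $d'$ to $d''$. Now $d$ has a successor of height $1$, so it is uncoloured. The nodes $d'$ and $d''$ are uncoloured too, and all old nodes except $d$ keep their subtrees.

By Lemma 12(1), a term true at $d''$ is built from $\top$, $\sqcap$, $F_0$ and $F_1$. It is therefore true at every leaf. By the same lemma, a term true at $d'$ is a conjunction of $\top$ and terms $\exists r.D$ with $D$ true at $d''$. It is therefore true at every element with a leaf successor. Since $P\sqsubseteq\Diamond\Diamond\mathsf{Ht}_0$, some old successor of $d$ is such an element. So no term $\exists r.D$ changes its value at $d$.

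Concept names and terms $\exists s.D$ with $s\ne r$ are unaffected. At a non-leaf, the values of $F_0(D)$, $F_1(D)$ and $F_\bullet(D)$ depend only on the subtrees of the coloured successors, and these are unchanged. Every term is a conjunction of $\top$, $\bot$ and terms of the kinds considered. ∎

**Lemma 17.** Let $\preceq$ be a pre-order without ascending chains. Let $E_0,E_1,\dots$ be finite sets such that each member of $E_{i+1}$ lies above some member of $E_i$. Then the upward closures of the $E_i$ are eventually constant.

*Proof.* Identify equivalent elements, and replace each $E_i$ by its minimal elements. Each member of $E_{i+1}\setminus E_i$ lies strictly above a member of $E_i$. That member is not in $E_{i+1}$, since $E_{i+1}$ is an antichain. So whenever $E_{i+1}\ne E_i$, the set decreases in the multiset extension of the converse order. The multiset extension of a well-founded order is well-founded (Dershowitz and Manna, 1979), so this happens only finitely often. ∎

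**Proof of Lemma 13.** The *rank* of a term is the nesting depth of its existential restrictions, not counting those inside the definitions of constructors. Suppose a finite tree satisfies a term $C$. By weak anchoring and induction on $C$, every subterm of $C$ holds at some node, and the rank of $C$ is at most the depth of the tree.

In an ascending chain, all members but the first hold in one common finite tree, so their ranks are bounded. Let $\mathcal L_n$ be the set of satisfiable terms of rank at most $n$, with $\mathcal L_{-1}=\emptyset$. It suffices to show, by induction on $n$, that $\mathcal L_n$ has no ascending chain. Assume this for $\mathcal L_{n-1}$.

*Step 1: a normal form.* An *atom* is a concept name or a term $\exists s.D$ with $D\in\mathcal L_{n-1}$. It is *free* unless it has the form $\exists r.D$. Put $e\preceq e'$ if $e$ and $e'$ are the same name, or if $e=\exists s.D$ and $e'=\exists s.D'$ with $D\sqsubseteq D'$.

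A *requirement* is an expression $[w]e$, where $w$ is an address and $e$ is a free atom. Put $[w]e\preceq[w']e'$ if $w=w'$ and $e\preceq e'$. On both atoms and requirements, $\preceq$ implies entailment, and it has no ascending chain by the induction hypothesis.

Let
$$\mathcal K=\{\Box\bot\}\cup\{\Diamond\top\sqcap\mathsf{Only}(W)\mid W\in\mathcal V\}.$$
By equation (1) and the assumption on $\mathcal V$, the set $\mathcal K$ has no ascending chain.

A *normal form* is a concept $K\sqcap I\sqcap J$, where $K\in\mathcal K$, $I$ is a finite set of requirements, and $J$ is a finite set of atoms $\exists r.D$. Sets are read as conjunctions. We require $J=\emptyset$ if $K=\Box\bot$.

Let $C\in\mathcal L_n$ and $Z\in\{\Box\bot,\Diamond\top\}$. If $Z\sqcap C$ is satisfiable, it is equivalent to a normal form. To see this, distribute the constructors over $\sqcap$. Then $C$ becomes a conjunction of strings of constructors, each applied to $\top$ or an atom. Each conjunct is satisfiable, so by Lemma 12(1) it has one of the forms
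$$\exists r.D,\qquad F_u(e),\qquad F_\bullet(F_u(e)),$$
where $u\in\{0,1\}^*$ and $e$ is $\top$ or a free atom. At leaves, $F_u(e)$ is equivalent to $e=[\varepsilon]e$, and the other two forms are false. At non-leaves, Lemma 12(2,3) gives the normal form.

*Step 2: entailment between normal forms.* Suppose $K\sqcap I\sqcap J\sqsubseteq K'\sqcap I'\sqcap J'$ for two normal forms. We claim:

- (a) $K\sqsubseteq K'$;
- (b) each member of $I'$ is entailed by $K$ or lies above a member of $I$;
- (c) each member of $J'$ is entailed by $K\sqcap I$ or lies above a member of $J$.

We use two operations on a finite tree that satisfies $K$.

- *Adding $I$.* Consider each $[w]e\in I$ and each node $d$ with address $w$. If $e$ is a name, put $d$ into its extension. If $e=\exists s.D$, attach a fresh finite tree satisfying $D$ to $d$ by an $s$-edge. Here $s\ne r$.
- *Adding $J$.* For each $\exists r.D\in J$, attach to the root, by an $r$-edge, a fresh finite tree that satisfies $D$ and has an uncoloured root. Lemma 16 provides such a tree.

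Neither operation changes the traces of the root, the set of nodes with a given address, or whether the root is a leaf. So both preserve the values of all members of $\mathcal K$. The first operation makes $I$ true. The second makes $J$ true and preserves the value of every requirement. This is because nodes with a non-empty address keep their subtrees, while the root keeps its names and its subtrees for roles other than $r$.

If (a) fails, take a finite tree satisfying $K\sqcap\neg K'$, and add $I$ and then $J$. The result contradicts the assumed entailment.

Suppose (b) fails for $[w]e'\in I'$. Since $K\not\sqsubseteq[w]e'$, some finite tree satisfying $K$ has a node $d$ with address $w$. As $K$ and the colours mention only $r$, we may assume that all other names are empty in this tree. Add $I$ with the following choice at $d$: whenever $[w]\exists s.D\in I$ and $e'=\exists s.D'$, attach a tree satisfying $D\sqcap\neg D'$. Such a tree exists because $[w]e'$ lies above no member of $I$. For the same reason, if $e'$ is a name then $[w]e'\notin I$. Since $d$ has no other address, it does not satisfy $e'$ afterwards. Adding $J$ gives a contradiction.

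Suppose (c) fails for $\exists r.D'\in J'$. Take a finite tree satisfying $K\sqcap I\sqcap\neg\exists r.D'$. Add $J$, using for each $\exists r.D\in J$ a tree satisfying $D\sqcap\neg D'$. Its root can be taken uncoloured, since Lemma 16 preserves the values of both $D$ and $D'$. The result satisfies $K\sqcap I\sqcap J$ but not $\exists r.D'$, again a contradiction.

*Step 3: stabilisation.* Let $C_0\sqsubseteq C_1\sqsubseteq\cdots$ be a sequence in $\mathcal L_n$. It suffices to show, for each $Z\in\{\Box\bot,\Diamond\top\}$, that $Z\sqcap C_i$ is eventually constant up to equivalence. This is clear if all these concepts are unsatisfiable. Otherwise, from some point on they have normal forms $K_i\sqcap I_i\sqcap J_i$.

By (a), the $K_i$ are eventually equivalent to a single $K$. From then on, delete from each $I_i$ the requirements entailed by $K$. By (b), each remaining member of $I_{i+1}$ lies above a member of $I_i$. That member also remains, since $\preceq$ implies entailment. By Lemma 17, $K\sqcap I_i$ is eventually equivalent to a single concept $K^*$.

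Now delete from each later $J_i$ the atoms entailed by $K^*$. The same argument, with (c) in place of (b), shows that $K^*\sqcap J_i$ is eventually constant. ∎

**Proof of Lemma 14.** Take $\zeta$ and the sets $W_n$ from Lemma 11(3). Let $B=\top$, and let $\mathbb M$ be the set of finite trees with a trace outside $\mathsf{Pre}(\zeta)$. By Lemma 12(3), each $\mathsf{Only}(W_n)$ is equivalent to a concept of the language. It has no model in $\mathbb M$.

Let $D$ be any concept without a model in $\mathbb M$, and let $k$ be its role depth as an $\mathcal{ALC}$ concept. We claim that no finite tree satisfying $D$ has a trace longer than $k$. Otherwise, let $d$ be the last node of a path with such a trace. Attach to $d$, by an $r$-edge, a copy of the subtree of $t_R$ rooted in its node $d_1$, which has colour $R$.

The coloured nodes on the path already had height greater than $N$, and so has the new successor of $d$. Thus no node on the path gains or loses a successor of height at most $N$. Leaves remain leaves, so the colours on the path are preserved. The new tree has a trace ending in $R$, and hence belongs to $\mathbb M$. It still satisfies $D$, because nothing has changed within distance $k$ of the root. This contradiction proves the claim.

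All traces of finite trees satisfying $D$ therefore lie in the finite set
$$V=\{z\in\mathsf{Pre}(\zeta)\mid |z|\le k\}.$$
Since $\mathsf{Pre}(\zeta)$ is infinite, $V\subsetneq W_n$ for some $n$. No finite tree satisfies $D\sqcap\neg\mathsf{Only}(W_n)$, so $D\sqsubseteq\mathsf{Only}(W_n)$. For $z\in W_n\setminus V$, the finite tree $t_z$ satisfies $\mathsf{Only}(W_n)$ but not $D$. Hence $D$ is not maximal. ∎

**Proof of Corollary 15.** Take $\mathcal F=\{F_0,F_1\}$ and $\mathcal F'=\{F_\bullet\}$. For every $\mathcal P$, the language $\mathcal{EL}_\bot[\mathcal F]$ is eviction-compatible by Lemma 11(1), Lemma 13 and Proposition 5. So is $\mathcal{EL}_\bot[\mathcal F']$, by Lemma 12(1) and Theorem 7. By the proof of Theorem 9, the combined language is eviction-compatible iff $\mathcal P$ has no solution. Both assertions follow from Lemma 10. ∎
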